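# Multi-Extremal Programming with Joint Space-Filling Curves: Convergence with Two Scannings and Sharp Bounds on Fragmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongin's algorithm for constrained multi-extremal problems searches along several Peano-type curves. Its convergence theorems assume that running estimates, multiplied by a parameter $r$, exceed unknown Hölder constants. We show that local optimality needs no such assumption when two suitably displaced curves are used and $r$ exceeds an absolute constant. In any dimension, every accumulation point near which all points are feasible and the objective is $C^1$ is then a local minimizer. This can fail with one curve. For global convergence, the assumption on the objective can be replaced by $r\ge C/w$ if the objective is convex on a feasible $w$-vicinity of the solution. Constraints still need a pointwise form of the old assumption. We also construct $k\ge2$ curves, one of which confines the selected pre-images of any given small $s$-dimensional axis-parallel box to $\lceil (s+1)/k\rceil$ short intervals. No continuous curves achieve a smaller number.

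**Key words.** Non-convex programming, space-filling curves, dimension theory.

## 1. Introduction

An $N$-dimensional multi-extremal problem can be carried to the real axis along a Peano-type curve (see Strongin and Sergeyev (2000)). Since one curve separates the pre-images of some close points, Strongin (1992) employed $L+1$ translated Hilbert curves. He proved three statements.

- A coordinate segment of length at most $2^{-p}$, $p\le L$, has pre-images within $2^{-pN}$ of each other on one of the curves.
- The algorithm converges globally if its running estimates $\mu_\nu$ and the Lipschitz constants $L_\nu$ satisfy $r\mu_\nu>16L_\nu\sqrt N$.
- Under the same inequality, an accumulation point with a feasible $2^{-p}$-vicinity is locally optimal if $L\ge p+2$.

One drawback is that this inequality cannot be checked. Later work improves its constant or localizes it (Strongin and Sergeyev (2000), Sergeyev *et al.* (2003)), or avoids it by sampling everywhere densely (Lera and Sergeyev (2015)). For global optimality, some global information is indispensable (Stephens and Baritompa (1998)).

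Another drawback is that the number of curves grows with the precision. The classical shift by one third (see Mei (2003)) removes this dependence for coordinate segments. With $N+1$ shifts, every small cube lies in a comparable subcube of one grid (Chan (1998), Liao *et al.* (2001)). With $k\le N$ shifted grids, however, there are points where $2^{\lfloor N/k\rfloor}$ subcubes of every grid meet. Such fragmentation was studied for a single curve by Haverkort (2011), and single curves of multiplicity $N+1$ are given by Humke *et al.* (2023).

Section 3 finds the least possible fragmentation for every $k\ge2$, at all scales at once (Theorems 1 and 2). In particular, keeping all close pairs close requires $N+1$ curves. Section 4 shows that the algorithm nevertheless needs only two. For box-constrained problems, Theorem 3 replaces the unverifiable inequality by an a priori bound on $r$, given a convex basin around the solution. Theorem 4 drops the inequality altogether for local optimality of a $C^1$ objective, away from the boundaries of the constraints. The bounds on $r$ do not depend on $N$, but they are far above the values used in practice.

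## 2. Problem and Decision Rules

PROBLEM. Let $N\ge2$ and $D=[0,1]^N$, and let $\|\cdot\|$ be the maximum norm. We consider

$$\min\{\varphi(y):\ y\in D,\ g_i(y)\le0,\ 1\le i\le m\},\qquad g_{m+1}=\varphi. \tag{2.1}$$

SCANNINGS. A *scanning* is a map $y^l$ of a compact interval, its *axis*, onto a box $D_l\supset D$, such that

$$\|y^l(x)-y^l(x')\|\le K|x-x'|^{1/N}. \tag{2.2}$$

For each $y\in D$ one pre-image $x_l(y)$ is selected. If some $D_l\ne D$, the first constraint is taken to be $g_1(y)=\max_j|y_j-\frac12|-\frac12$.

Put $Q_1=\bigcup_l D_l$ and $Q_{i+1}=\{y\in Q_i:g_i(y)\le0\}$ for $i\le m$. Each $g_i$ need only be defined on $Q_i$, and it is assumed Lipschitz there. The sets $Q_i$ are closed, and $Q_{m+1}$ is the feasible set.

ITERATIONS. A *trial* at a point $x$ of axis $l$ finds the largest $\nu$ with $y=y^l(x)\in Q_\nu$ (the *index*) and the value $z=g_\nu(y)$. The point $x$ becomes a *node* carrying $(\nu,z)$. If $y\in D$, so does the selected pre-image of $y$ on every other axis. The first trials are made at the ends of the axes and, optionally, at finitely many other points.

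ALGORITHM. Fix $r>2$ and reserves $\varepsilon_1,\dots,\varepsilon_m>0$. The rules below are those of Strongin (1992), except that he makes no trials at the ends of the axes.

*Rule 1.* Let $\mu_\nu$ be the largest ratio $|z'-z''|/|x'-x''|^{1/N}$ over pairs of nodes of index $\nu$ on a common axis. If no ratio is positive, put $\mu_\nu=1$.

*Rule 2.* Let $M$ be the largest index met so far. Let $z_M^*$ be the least value of index $M$, and put $z^*_\nu=-\varepsilon_\nu$ for $\nu<M$. The *gap* of a node is $\gamma=(z-z_\nu^*)/\mu_\nu\ge0$.

*Rule 3.* For adjacent nodes $x'<x''$ put $\Delta=(x''-x')^{1/N}$. The ends of larger index (both ends, if the indices agree) are called *leading*. The *characteristic* of the interval is

$$R=\Delta+\frac{(\gamma'-\gamma'')^2}{\Delta}-\frac{2(\gamma'+\gamma'')}{r}\qquad\text{or}\qquad R=\Delta-\frac{4\gamma}{r},$$

according as both ends are leading or only one, with gap $\gamma$.

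*Rule 4.* Select an interval of maximal characteristic and make the next trial at

$$\tfrac12(x'+x'')-\operatorname{sign}(\gamma''-\gamma')\,|\gamma''-\gamma'|^N/2r.$$

The second term is omitted if the indices differ.

By Rule 1, nodes of equal index on one axis satisfy

$$|\gamma'-\gamma''|\le|x'-x''|^{1/N}. \tag{2.3}$$

Hence, if $\gamma^-$ and $\gamma^+$ are the least and the greatest gap of a leading end,

$$\Delta-4\gamma^+/r\ \le\ R\ \le\ 2\Delta-4\gamma^-/r. \tag{2.4}$$

## 3. Set of Joint Scannings

CONSTRUCTION. We combine Peano's (1890) ordering with Lebesgue's (1921) idea of staggered bricks. Fix $k\ge2$ and put $b=8k-3$. For $0\le l<k$ and $c\in\{0,1\}^N$ let

$$\theta_l(c)=\sum_{n\ge1}(4l+2c_n)b^{-n},\qquad c_{N+1}=1,\quad c_n=0\ \ (n>N+1). \tag{3.1}$$

The base-$b$ digits of this number are even and at most $(b-1)/2$, so $0<\theta_l(c)\le\frac12$.

For the $l$th curve, $D$ is subdivided in stages $(p,j)$, $p\ge1$, $1\le j\le N$, taken in lexicographic order. An edge parallel to the $j$th axis has *level* $q$ if that direction was last cut at stage $(q,j)$; initially $q=0$. Every edge $[\alpha,\alpha']$ of level $q$ will satisfy

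$$i\le b^q\alpha\le i+\tfrac12,\qquad i+1\le b^q\alpha'\le i+\tfrac32 \tag{3.2}$$

for an integer $i$, the *number* of the edge. Let $c(P)\in\{0,1\}^N$ list the parities of the numbers of the $N$ edges of a box $P$. At stage $(p,j)$, each box $P$, with $j$th edge $[\alpha,\alpha']$, is divided into slabs by the hyperplanes

$$y_j=\big(i+\theta_l(c(P))\big)b^{-p},\qquad \lfloor b^p\alpha\rfloor<i<\lfloor b^p\alpha'\rfloor. \tag{3.3}$$

The intersection of $P$ with such a hyperplane is a *cut of level $p$*.

Each of $\alpha,\alpha'$ is $0$, $1$ or the position of an earlier cut. So their digits from the $p$th on are even and at most $(b-1)/2$, and (3.2) is preserved. The number of slabs is $b$ plus the difference of the $p$th digits of $\alpha'$ and $\alpha$, so it is odd. The boxes present after stage $(p,N)$ are the *boxes of level $p$*. Their edges have lengths between $\frac12b^{-p}$ and $\frac32b^{-p}$.

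Each box is entered and left at opposite vertices, $D$ being entered at the origin. The slabs of a box are traversed in order from its entrance, each starting where the preceding one ends. As their number is odd, the last slab ends at the exit of the box. Following this order, assign to each box $P$ a closed interval $I(P)\subset[0,1]$ of length $\operatorname{vol}P$. This defines a continuous measure-preserving map $y^l:[0,1]\to D$ with $y^l(I(P))=P$.

At each stage we assign a point $y$ to one slab, the upper one if $y$ lies on a cut. The corresponding nested intervals define $x_l(y)$.

**THEOREM 1.** *The curves $y^0,\dots,y^{k-1}$ satisfy (2.2) with $K=6b$. Let $V\subset D$ be an axis-parallel box that is non-degenerate in at most $s$ directions and has edges of length at most $\delta$, where $\delta>0$. Then:*

*(a) the sets $x_l(V)$ can be covered by $a_l$ intervals of length $(2b^{N+2}\delta)^N$, where $\sum_l(a_l-1)\le s$; in particular, $\min_l a_l\le\lceil(s+1)/k\rceil$;*

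*(b) if $s<k$, some $x_l(V)$ lies in one interval of length $(2b^2\delta)^N$;*

*(c) every point has at most $N+k$ pre-images on all the curves together.*

COMMENT 1. For $k=2$ and $s=1$, part (b) gives Strongin's first statement at every scale, with a larger absolute constant. For $k=N+1$ it gives Chan's property, also with a larger constant. What shifted grids cannot give is part (a) for $k$ much smaller than $s$. The constant in (a) is exponential in $N$; only the number of intervals is claimed to be optimal.

*Proof.* We first separate the cuts.

**LEMMA 1.** *Consider the cuts of levels at most $p$, of all $k$ curves, that are orthogonal to the $j$th axis.*

*(i) Positions of cuts of different curves differ by at least $\frac32b^{-p-1}$.*

*(ii) An axis-parallel box with edges shorter than $b^{-p-N-1}$ meets at most one of these cuts.*

*Proof.* For a cut of curve $l$ at position $t$, the fractional part of $b^pt$ is at most $\frac12$. It equals $(e+f)/b$ with $e\in\{4l,4l+2\}$ and $0\le f\le\frac12$. For different curves the digits $e$ differ by at least 2, which gives (i).

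Let two cuts meet the box in (ii). By (i) they belong to one curve $l$. All digits of their positions after place $p+N+1$ equal $4l$. Hence the positions differ by a multiple of $b^{-p-N-1}$ and must coincide.

By (3.1), the last digit different from $4l$ determines the level of a cut, and the $N$ digits before it determine $c(P)$. So the two cuts were made at one stage, in boxes $P,P'$ with $c(P)=c(P')$. By (3.2), edges whose numbers differ by 2 or more are at distance at least $\frac12b^{-p}$. Thus corresponding numbers of $P$ and $P'$ differ by at most 1, and by parity they are equal. Both boxes then contain in their interiors the point with coordinates $(i+\frac34)b^{-q}$, where $i$ and $q$ are the number and level of the respective edge. Hence $P=P'$, and the cuts coincide. ■

*Proof of Theorem 1.* Let $\Delta=|x-x'|^{1/N}$. If $\Delta>\frac12$, then (2.2) is trivial. Otherwise take the largest $p$ with $\Delta\le\frac12b^{-p}$. The points $x,x'$ lie in equal or adjacent intervals of level $p$, so their images are within $3b^{-p}\le6b\Delta$.

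For (a), take the largest $p\ge0$ with $\delta<b^{-p-N-1}$; if there is none, one interval per curve suffices. Let $a_l$ be the number of level-$p$ boxes of curve $l$ to which points of $V$ are assigned. Their intervals have length at most $(\frac32b^{-p})^N\le(2b^{N+2}\delta)^N$.

During the subdivision, this count grows by at most one for each cut that separates points of $V$ assigned to the box being cut. Such a cut meets $V$ and is orthogonal to a non-degenerate direction of $V$. By Lemma 1(ii), the $k$ curves together have at most $s$ such cuts. This proves (a).

For (b), take the largest $p\ge0$ with $\delta\le b^{-p-1}$; again the claim is trivial if there is none. By Lemma 1(i), each non-degenerate direction of $V$ yields separating cuts for at most one curve. Since $s<k$, some curve assigns all of $V$ to one box of level $p$.

For (c), the number of level-$p$ boxes containing $y$, over all curves, is $k$ plus the number of cuts through $y$. By Lemma 1(ii) it is at most $k+N$. For large $p$, any finitely many distinct pre-images lie in intervals of distinct boxes. ■

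**THEOREM 2.** *Let $y^0,\dots,y^{k-1}:[0,1]\to\mathbb R^N$, $k\ge1$, be any continuous maps whose images contain $D$, and let pre-images $x_l(y)$ be selected in any way. Let $1\le s\le N$ and $a=\lceil(s+1)/k\rceil$. Then there is $\lambda>0$ such that arbitrarily small $s$-dimensional axis-parallel cubes contain $a$ points whose selected pre-images are pairwise at least $\lambda$ apart on every curve.*

COMMENT 2. Thus $s+1$ curves are necessary even for pairs of points differing in $s$ coordinates. The case $k=1$, $s=N$ yields the classical point of multiplicity $N+1$, so Theorem 1(c) is sharp too. The closest earlier argument is that of Chervonenkis and Kupavskii (2027). They prove that $N$ trees are needed to approximate all distances in $\mathbb R^N$ within a constant factor, also by tracking the dimension of an intersection of closures.

*Proof.* We use two facts on the dimension of separable metric spaces (Engelking (1978)).

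- *Sum theorem:* a countable union of closed sets of dimension at most $d$ has dimension at most $d$.
- *Addition theorem:* $\dim(X\cup Y)\le\dim X+\dim Y+1$.

Call an open interval with rational ends on axis $l$ *thin* if its image under $y^l$ is nowhere dense in $\mathbb R^N$. The images of all thin intervals form a meagre set $E$. By the Kuratowski–Ulam theorem, almost all sections of a meagre set, in the sense of category, are meagre (Oxtoby (1980)). So there is an $s$-dimensional coordinate section $F$ of $D$ in which $A=F\setminus E$ is dense.

**LEMMA 2.** *Let $B\subset A$, and let $W\subset\overline B$ be compact with $d=\dim W\ge1$. For every $l$ there are $B',B''\subset B$ such that $x_l(B')$ and $x_l(B'')$ are at positive distance and $\dim(W\cap\overline{B'}\cap\overline{B''})\ge d-1$.*

*Proof.* Let $S=\overline{x_l(B)}$, so that $y^l(S)\supset W$. For an open interval $J$ put $B(J)=\{y\in B:x_l(y)\in J\}$. Then $y^l(S\cap J)\subset\overline{B(J)}$. Hence every point of $W$ with two pre-images in $S$ lies in one of the countably many closed sets

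$$W\cap\overline{B(J)}\cap\overline{B(J')},$$

where $J,J'$ have rational ends and disjoint closures. Suppose that all these sets have dimension at most $d-2$.

If $d\ge2$, let $Z$ be their union together with the countable set $W\cap y^l(\mathbb Q\cap[0,1])$. By the sum theorem, $\dim Z\le d-2$. Each point of $W\setminus Z$ has exactly one pre-image in $S$. This pre-image is irrational, and by compactness it depends continuously on the point. Thus $\dim(W\setminus Z)\le0$, and the addition theorem gives $\dim W\le d-1$, a contradiction.

If $d=1$, the sets are empty, so $y^l$ maps the compact set $S\cap(y^l)^{-1}(W)$ homeomorphically onto $W$. This set has dimension 1, so it contains an open interval $J$ with rational ends. Since $\dim W<N$, the set $W$ is nowhere dense and $J$ is thin. But $J\subset S$, so $J$ contains $x_l(y)$ for some $y\in A$, contrary to the definition of $A$. ■

*Proof of Theorem 2.* We shrink sets $A_1,\dots,A_a\subset A$ and a compact set $W\subset\bigcap_i\overline{A_i}$, starting from $A_i=A$ and $W=F$.

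Any $x_l(A_i)$ can be made as small in diameter as we like without lowering $\dim W$. Indeed, split $A_i$ into finitely many parts accordingly. By the sum theorem, the closure of one part meets $W$ in a set of full dimension.

Fix $l$ and $i\ge2$, and suppose that the closures of $x_l(A_1),\dots,x_l(A_{i-1})$ are pairwise disjoint. Make $x_l(A_i)$ so small that its closure meets at most one of them, say that of $x_l(A_j)$. Apply Lemma 2 to $B=A_i$, and replace $W$ by $W\cap\overline{B'}\cap\overline{B''}$. Next make $x_l(A_j)$ so small that its closure misses the closure of $x_l(B')$ or that of $x_l(B'')$. Take the corresponding set as the new $A_i$.

The first $i$ closures are now pairwise disjoint, and $\dim W$ has dropped by at most 1. Treating all $l$ and $i$ takes $k(a-1)\le s$ such steps, so $W$ remains non-empty. Points of $A_1,\dots,A_a$ near a point of $W$ have the required property. ■

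## 4. Algorithm with Two Scannings

DEFINITION. Two scannings form a *separated pair* if there are $\kappa>0$ and $h_p=h_0\beta^{-p}$, $\beta>1$, with the following properties.

CONDITION 1. *For each $p\ge0$, each axis is divided into finitely many intervals $I(P)$, which are mapped onto boxes $P$ with disjoint interiors. These divisions are nested, and for $p=0$ the axis is undivided. Moreover $\operatorname{diam}P\le h_p$, and $I(P)$ has length at most $h_p^N$.*

CONDITION 2. *Every box of level $p$ contains a cube of edge $\kappa h_p$. So does every non-empty intersection of level-$p$ boxes of the two scannings.*

Note that an interior point of $P$ has pre-images on that axis only in $I(P)$. Two examples have constants independent of $N$.

- The Hilbert curves onto $[-\frac13,\frac53]^N$ and $[-1,1]^N$, parametrized by volume. Here $K=4$ and $h_0=\beta=2$. At each level the two grids are displaced by one or two thirds of an edge, so $\kappa=\frac13$.
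- The curves of Section 3 with $k=2$. Here $K=78$, $h_0=\frac32$, $\beta=13$ and, by Lemma 1(i), $\kappa=\frac1{13}$. They fill $D$ exactly, so no auxiliary constraint is needed.

In the theorems below, $\mu_\nu$ denotes the limit of the running estimate, which exists by Lemma 3.

**THEOREM 3.** *Let the algorithm use a separated pair, with $r>4$. Let $y^\circ=y^l(x^\circ)\in D$ satisfy $g_\nu(y^\circ)\le-\varepsilon_\nu$ for $1\le\nu\le m$. Call an index $\nu$ majorized if, for some $H_\nu$ with $0<4H_\nu<r\mu_\nu$,*

$$g_\nu(y^l(x))\le g_\nu(y^\circ)+H_\nu|x-x^\circ|^{1/N}\quad\text{whenever } y^l(x)\in Q_\nu. \tag{4.1}$$

*Assume that:*

*(1) the indices $1,\dots,m$ are majorized;*

*(2) either $m+1$ is majorized, or for some $w\in(0,h_0]$ the set $\{y\in Q_1:\|y-y^\circ\|\le w\}$ is feasible, $\varphi$ is convex on it, and*

$$r\ge4+\frac{48K\beta h_0}{\kappa w}. \tag{4.2}$$

*Then every accumulation point $\bar y$ of the trial points is feasible, $\varphi(\bar y)$ is the infimum of $\varphi$ over the feasible trials, and $\varphi(\bar y)\le\varphi(y^\circ)$.*

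COMMENT 3. The first alternative in (2) is a pointwise form of Strongin's theorem, in the spirit of Sergeyev *et al.* (2003). The second involves no Lipschitz constant of $\varphi$, no running estimate for $\varphi$ and no dimension. For $m=0$ and the curves of Section 3, it is an entirely a priori condition for convergence to the global minimizers.

*Proof.* Two lemmas describe the limit of the search. They do not use (1) or (2).

**LEMMA 3.** *The index $M$ is eventually constant. The values $z^*_\nu$, $\nu\le M$, converge, and the estimates $\mu_\nu$ converge to positive limits. The maximal characteristic tends to $0$. Every accumulation point $\bar y$ lies in $Q_M$ and satisfies $g_M(\bar y)=\lim z_M^*$.*

*Proof.* The quantities $M$, $z^*_\nu$ and $\mu_\nu$ are eventually monotone. They are bounded by the Lipschitz property and (2.2).

By (2.3) and Rule 4, the distance from a new node to all earlier nodes of its axis is at least $(r-1)/2r$ times the length of the selected interval. Hence these lengths tend to $0$.

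The maximal characteristic is positive: an interval adjacent to a node of index $M$ and gap $0$ has $R\ge\Delta(1-2/r)$. By (2.4), the selected intervals therefore satisfy $R\to0$ and $\gamma^-\to0$.

A node of index $\nu<M$ has gap at least $\varepsilon_\nu/\mu_\nu$. So the selected intervals eventually have a leading end of index $M$ whose value tends to $\lim z_M^*$. The new trial point is within $K\Delta$ of the image of that end. Continuity of $g_M$ on the closed set $Q_M$ completes the proof. ■

Let $X_l$ be the closure of the set of all nodes of axis $l$. The components of its complement are called *holes*. A point $x\in X_l$ is *inner* if $y^l(x)$ has a neighbourhood in $Q_1$ consisting of feasible points.

If an inner point exists, then $M=m+1$. In that case write $\mu$ and $z^*$ for the limits of $\mu_{m+1}$ and $z^*_{m+1}$, and put $\gamma(x)=(\varphi(y^l(x))-z^*)/\mu$ for inner $x$. At each step, a best feasible trial gives a node of gap $0$ on both axes. So passing to the limit in (2.3) gives, for inner points of one axis,

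$$0\le\gamma(x)\le h_0,\qquad|\gamma(x)-\gamma(x')|\le|x-x'|^{1/N}. \tag{4.3}$$

**LEMMA 4.** *If $r>4$ and a hole of length $\Delta^N$ has an inner end $x'$, then $(r-4)\Delta\le4\gamma(x')$.*

*Proof.* The interval containing the hole at step $n$ converges to the hole. Its end on the side of $x'$ is eventually feasible, and its gap $\gamma_n$ tends to $\gamma(x')$. The other end either is not leading or has gap at most $\gamma_n+\Delta_n$. By (2.4), the characteristic is at least $\Delta_n-4(\gamma_n+\Delta_n)/r$. Now apply Lemma 3. ■

For a box $P$ of scanning $l$ put $T(P)=y^l(X_l\cap I(P))$. Suppose that $X_l\cap I(P)$ is non-empty and consists of inner points with gaps at most $G$. Every other point of $I(P)$ lies in a hole with an end in $I(P)$. By Lemma 4 and (2.2),

$$\text{every point of }P\text{ is within }\ 4KG/(r-4)\ \text{ of }T(P). \tag{4.4}$$

*Proof of Theorem 3.* By Lemma 3 it suffices to show that $M=m+1$ and $z^*\le\varphi(y^\circ)$. Suppose otherwise. Then $x^\circ$ never becomes a node.

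(1) Consider a step at which the interval containing $x^\circ$ has a majorized leading index $\nu$. At that step $g_\nu(y^\circ)\le z^*_\nu$. Also, the values at the leading ends exceed $g_\nu(y^\circ)$ by a fixed positive amount: by $\varepsilon_\nu$ if $\nu\le m$, and by $z^*-\varphi(y^\circ)$ if $\nu=m+1$.

By (4.1), $\Delta$ is then bounded away from $0$ and $\gamma^+\le H_\nu\Delta/\mu_\nu$. So $R\ge\Delta(1-4H_\nu/r\mu_\nu)$, and by Lemma 3 there are only finitely many such steps.

This settles the first alternative. In the second, it shows that the interval containing $x^\circ$ eventually has leading index $m+1$. Thus $M=m+1$ and $z^*>\varphi(y^\circ)$.

(2) Choose nested boxes $P_p$ of scanning $l$ with $x^\circ\in I(P_p)$. Let $p_0$ be the first level with $h_{p_0}<w$, so that $h_{p_0}\ge w/\beta$. For $p\ge p_0$, all points of $X_l\cap I(P_p)$ are inner. We claim that for every $p\ge p_0$,

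$$T(P_p)\text{ is non-empty and every point of }P_p\text{ is within }\kappa h_p/6\text{ of it.} \tag{4.5}$$

If $T(P_{p_0})$ were empty, the interval containing $x^\circ$ would always contain $I(P_{p_0})$ and so have $\Delta\ge\kappa h_{p_0}/K$. Its leading ends eventually have gaps at most $h_0$. By (4.2), its characteristic would stay above the positive number $\kappa h_{p_0}/K-4h_0/r$, contrary to Lemma 3. Now (4.4) with $G=h_0$ gives (4.5) for $p=p_0$.

(3) Assume (4.5) for some $p$. Let $u$ and $v$ be the least and the greatest value of $\varphi$ on $T(P_p)$. By (4.3), $v-u\le\mu h_p$.

The box $P_p$ contains a cube of half-edge $\kappa h_p/2$. Comparing maxima of linear functionals shows that the convex hull of $T(P_p)$ contains the concentric cube $C$ of half-edge $\kappa h_p/3$. Hence $\varphi\le v$ on $C$. The cube $\frac12(y^\circ+C)\subset P_p$ has half-edge $\kappa h_p/6$, so it meets $T(P_p)$. Convexity gives $u\le\frac12(\varphi(y^\circ)+v)$, and therefore

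$$z^*\le v\le\varphi(y^\circ)+2\mu h_p. \tag{4.6}$$

Since $z^*>\varphi(y^\circ)$, all gaps in $X_l\cap I(P_p)$ are at most $2h_p$. By (4.4) and (4.2), every point of $P_p$ is within $8Kh_p/(r-4)\le\kappa h_{p+1}/6$ of $T(P_p)$. So $T(P_p)$ meets the interior of $P_{p+1}$, and $T(P_{p+1})$ is non-empty. Applying (4.4) to $P_{p+1}$ with $G=2h_p$ proves (4.5) for $p+1$.

Thus (4.6) holds for all $p\ge p_0$, which contradicts $z^*>\varphi(y^\circ)$. ■

**THEOREM 4.** *Let the algorithm use a separated pair, with*

$$r>4+12K/\kappa. \tag{4.7}$$

*Let $\bar y$ be an accumulation point that has a neighbourhood in $Q_1$ consisting of feasible points. If $\varphi$ is continuously differentiable near $\bar y$, then $\bar y$ is a local minimizer of (2.1). Without differentiability, the same holds if $\varphi$ has a Lipschitz constant $\Lambda$ near $\bar y$ with $(r-4)\mu\ge4K\Lambda$.*

COMMENT 4. For the Hilbert pair, (4.7) reads $r>148$. For the curves of Section 3 it reads $r>12172$, and points on the boundary of $D$ are covered too. In particular, with these curves, $m=0$ and $\varphi\in C^1(D)$, every accumulation point is a local minimizer and not merely stationary. The theorem says nothing about points on the boundaries of the constraints.

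*Proof.* Call a pre-image of $\bar y$ on axis $l$ *reached* if it belongs to $X_l$. The trials near $\bar y$ give nodes on axis 0, so some pre-image $\bar x$ on that axis is reached. By Lemma 3, $\varphi(\bar y)=z^*$, so reached pre-images are inner and have gap $0$. Put $\tau=4K/(r-4)$; by (4.7), $\tau<\kappa/3$.

(1) Let $P_0$ be a level-$p$ box of scanning 0 with $\bar x\in I(P_0)$, where $p$ is large. By (4.3), all gaps in $X_0\cap I(P_0)$ are at most $h_p$. By (4.4), every point of $P_0$ is within $\tau h_p$ of $T(P_0)$.

(2) We show that *every* pre-image $\tilde x$ of $\bar y$ on axis 1 is reached. Let $P_1$ be a level-$p$ box of scanning 1 with $\tilde x\in I(P_1)$. Both $P_0$ and $P_1$ contain $\bar y$, so $P_0\cap P_1$ contains a cube of edge $\kappa h_p$. By step (1), the interior of this cube contains a point of $T(P_0)$, and hence a trial point. Its node on axis 1 lies in $I(P_1)$. Letting $p\to\infty$ gives $\tilde x\in X_1$.

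(3) Suppose that $\bar y$ is not a local minimizer. Take feasible $y_n\to\bar y$ with $\varphi(y_n)<z^*$, and pre-images $x_n$ on axis 1. Passing to a subsequence, we may assume that $x_n\to\tilde x$. By step (2), $\tilde x$ is reached.

For large $n$ we have $x_n\notin X_1$, since gaps are non-negative. So $x_n$ lies in a hole, of length $\Delta^N$ say, with an inner end $x_n'$ between $\tilde x$ and $x_n$. Let $\Lambda$ be any Lipschitz constant of $\varphi$ near $\bar y$. For large $n$,

$$\mu\gamma(x_n')<\varphi(y^1(x_n'))-\varphi(y_n)\le\Lambda K\Delta.$$

Lemma 4 now gives

$$(r-4)\mu<4K\Lambda. \tag{4.8}$$

This proves the last assertion of the theorem.

(4) Let $\varphi$ be $C^1$ near $\bar y$, and put $\Lambda_0=\sum_j|\partial_j\varphi(\bar y)|$. Then (4.8) holds for every $\Lambda>\Lambda_0$. Hence $(r-4)\mu\le4K\Lambda_0$, and in particular $\Lambda_0>0$.

In a cube of edge $\kappa h_p$ inside $P_0$, take two opposite vertices at which the linear part of $\varphi$ at $\bar y$ is greatest and least. By step (1), there are points of $T(P_0)$ within $\tau h_p$ of them. The values of $\varphi$ at these two points differ by at least $(\kappa-2\tau)\Lambda_0h_p-o(h_p)$. By (4.3) they differ by at most $\mu h_p$. Therefore $\mu\ge(\kappa-2\tau)\Lambda_0$.

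Together these bounds give $(r-4)\kappa-8K\le4K$, which contradicts (4.7). ■

EXAMPLE. With one scanning, the conclusion of Theorem 4 can fail for every $r>2$. Let $m=0$, and use only the curve $y=y^0$ of Section 3. Fix a box $P$ of level 1, a face of $P$ lying in a hyperplane $\Pi$ that cuts $D$, and a point $v$ in the relative interior of that face.

Start with trials at $0$, $1$ and $\xi$. For the constant objective 1, the algorithm always bisects a longest interval. The nodes are then dense and have the form $q\xi$ or $\xi+q(1-\xi)$ with $q\in[0,1]$ dyadic. Since $y$ preserves measure, we can choose $\xi$ so that no such number is mapped into $\Pi$. After some step $n$, the pre-images of $v$ in $I(P)$ lie between two nodes $x^-,x^+\in I(P)$.

Let $\psi\ge0$ be a smooth function that is positive exactly on an open Euclidean ball $O\ni v$ centred outside $P$, with $\nabla\psi\ne0$ on $O\cap P$. Take $O$ so small that:

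- $\overline O$ lies in the interior of $D$ and meets $\partial P$ only in $\Pi$;
- $O$ contains none of the trial points obtained up to step $n$;
- the pre-images of $O$ in $I(P)$ lie in $(x^-,x^+)$.

Run the algorithm on the Hölder function $f$ equal to $1-\psi(y(x))$ on $I(P)$ and to 1 elsewhere. The first $n$ steps are unchanged, and intervals outside $(x^-,x^+)$ can only be bisected. A value below 1 must be met, for otherwise the nodes would be dense. By the proof of Lemma 3, the nodes accumulate only where $f=z^*<1$.

Hence only finitely many nodes lie outside $I(P)$, and their images avoid $\overline O\cap P$. Let $\chi$ be smooth, equal to 1 near $\overline O\cap P$ and to 0 at these images. The objective $\varphi=1-\chi\psi$ produces the same run. All its accumulation points lie in $O\cap P$, where $\nabla\varphi\ne0$.
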